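# Random Bits Set the Speed Limit of Resonance-Free Learning in Eigenvalue Invariant Periodic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When the Nash equilibrium of a zero-sum game oscillates, gradient descent-ascent can synchronize with the oscillation and diverge. We determine what it costs any gradient-based rule to prevent this. We work in discrete time, without boundary constraints, in periodic games with any number of actions whose eigenvalues are constant and lie in $[1/\kappa,1]$. The players share $b$ random bits, drawn once and hidden from the game. They may amplify the motion of the equilibrium by a factor of at most $M>1$ in root mean square. We prove that the optimal settling time is then
$$\Theta_M(\kappa^{p}),\qquad p=\frac{\pi}{2\arccos\left(2^{-b/2}/M\right)},$$
with constants independent of $b$ and $\kappa$. The lower bound covers nonlinear, coupled rules with unlimited memory, and a linear, uncoupled rule attains it. Without randomness, the exponent tends to infinity as $M\to1$, whereas a single coin flip keeps it below $2$. The settling time $O(\kappa)$ of static games is recovered if and only if $b\ge 2\log_2\log\kappa-O(1)$.

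## Introduction

Periodic zero-sum games model competition in an environment that changes cyclically. The first analyses assumed that all games in a period have a common equilibrium (Fiez et al. 2021; Feng et al. 2023, 2024). Fujimoto, Ariu, and Abe (2024) let the equilibrium move. They showed that gradient descent-ascent (GDA) then acts as a forced oscillator, which diverges when the frequency of the game matches an eigenvalue of learning. They asked how optimistic, extra-gradient, and momentum methods behave in this situation, and how to approach the equilibrium of the time-average game.

A satisfactory rule should be fast, and it should not resonate. Speed alone is understood. A static bilinear game with condition number $\kappa$ takes order $\kappa$ rounds per digit of accuracy (Ibrahim et al. 2020; Azizian et al. 2020), and randomization does not help (Dereziński, Epperly, and Meyer 2026). For time-varying games, there are upper bounds in terms of the total variation of the game (Zhang et al. 2022; Anagnostides et al. 2023). The work closest to our question studies the conflict between acceleration and gradient errors in convex minimization (Devolder, Glineur, and Nesterov 2014; Mohammadi, Razaviyayn, and Jovanović 2019; Van Scoy and Lessard 2021; Gürbüzbalaban 2023). To our knowledge, these results neither bound the resonance of all learning rules in games nor measure the value of the learner's own randomness.

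This study finds the optimal relation between speed, resonance, and randomness in eigenvalue invariant games, the class in which synchronization was first exhibited. For any rule with $b$ random bits, we construct one periodic game, with many actions, that synchronizes with all $2^b$ possible runs at once. We then give a rule that matches the resulting lower bound, up to a factor depending only on the permitted amplification $M$. In the exponent, each random bit is worth exactly a factor $\sqrt2$ in $M$. Randomness is thus useless in static games but gives polynomial speedups of arbitrarily high degree once the equilibrium moves.

Several ingredients have precedents. Hiding a harder problem inside the perturbation is the idea behind the lower bound of Devolder, Glineur, and Nesterov. Azizian et al. relate convergence rates to the shape of a complex spectrum, and our polynomial estimate follows Szegő's classical argument. Random rotations are a standard device against randomized algorithms (Woodworth and Srebro 2017; Chewi et al. 2024). Our rule combines Bode's (1945) constant-phase filters, random two-sided probes (Spall 1992; Granichin and Polyak 2003), and the Walsh codes of spread-spectrum communication.

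## Setting

### Eigenvalue Invariant Games

Players $\mathsf X$ and $\mathsf Y$ have $d+1$ actions each. We write their strategies as $x,y\in\mathbb R^d$, in orthonormal coordinates centered at the uniform strategies. As in the theorems of Fujimoto, Ariu, and Abe, the boundary of the simplex is ignored. In round $t=0,1,\dots$, the payoff of $\mathsf X$ is $(x-x_t^*)^{\mathrm T}B(y-y_t^*)$. After playing $z_t=(x_t,y_t)$, the players observe their gradients
$$g_t=(g_t^{\mathsf X},g_t^{\mathsf Y})=A(z_t-z_t^*),\qquad A=\begin{pmatrix}0&B\\-B^{\mathrm T}&0\end{pmatrix}.\tag{1}$$
The eigenvalues of learning are the singular values of $B$.

**Definition 1 (Game class).** The class $\mathcal G_\kappa$ consists of these games, for all $d$, in which the singular values of $B$ lie in $[1/\kappa,1]$ and $z_t^*$ is periodic. The period and the wave shape are arbitrary.

We write $z_t^*=c+w_t$, where $c$ is the mean over a period. Then $c$ is the Nash equilibrium of the time-average game, and $w_t$ is the oscillation around it.

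### Learning Rules

**Definition 2 ($b$-bit rule).** A $b$-bit rule draws one of $L=2^b$ seeds uniformly before play begins. It chooses $z_t$ as a Borel function of the seed and $g_0,\dots,g_{t-1}$.

The rule may depend on $d$, $\kappa$, and the target gain below. The game may depend on the rule, but not on the seed. The case $b=0$ contains optimistic, extra-gradient, and momentum methods with any step-size schedule, counting each gradient evaluation as a round.

### Gain and Settling Time

**Definition 3 (Gain and settling time).** A rule has gain $M$ and settling time $\tau$ if, in every game of $\mathcal G_\kappa$ and for every $T$,
$$\mathbb E\sum_{t<T}\|z_t-c\|^2\le M^2\sum_{t<T}\|w_t\|^2+\tau\|c\|^2.\tag{2}$$

Letting $T\to\infty$ shows that the root-mean-square amplitude of play is at most $M$ times that of the equilibrium, at every frequency. In a static game, the average of $T$ plays has mean squared error at most $\tau\|c\|^2/T$. A rule that solves static games must follow a very slow oscillation, so $M<1$ is impossible. We take $M>1$ and use the notation
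$$\theta=\frac1{M\sqrt L},\qquad \varphi=\arccos\theta,\qquad \gamma=\frac{2\varphi}\pi,\qquad p=\frac1\gamma .$$

We identify a sequence $(v_t)$ with its generating function $v(u)=\sum_tv_tu^t$, and we put $s=1-u$. Multiplication by $1/s$ forms cumulative sums.

## Example: Optimistic Gradient Descent-Ascent

Optimism bounds the resonance but leaves it large. The rule $z_{t+1}=z_t+\eta(2g_t-g_{t-1})$ reads $z=F_0g$ with $F_0=\eta(1/s-s)$. Suppose that it is stable. Along an eigenvector of $A$ with eigenvalue $i\sigma$, an oscillation of frequency $\omega$ is amplified by
$$\frac{|\sigma F_0|}{|1-i\sigma F_0|}\quad\text{at } u=e^{i\omega}.$$
As $\omega$ runs over $(0,\pi)$, $\operatorname{Im}F_0$ takes every positive value, while $|\operatorname{Re}F_0|\le3\eta/2$. For $\sigma=-1/\kappa$, the frequency with $\operatorname{Im}F_0=\kappa$ is amplified by at least $2\kappa/(3\eta)$. The gain therefore grows at least linearly in $\kappa$, already in $2\times2$ games.

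## Theory on General Learning Rules

### Lower Bound

Every rule pays for a small gain with a long settling time. Full proofs are in the Appendix.

**Theorem 1 (Speed limit).** *Let $M>1$, $\kappa\ge1$, and $b\ge0$. Every $b$-bit rule with gain $M$ and settling time $\tau$ on $\mathcal G_\kappa$ satisfies*
$$\tau\ge\frac1{160}\left(\frac{\kappa\sin\varphi}9\right)^{p}.$$

*Proof sketch.* The game has one static block and one moving block for each seed. In its own moving block, a seed sees the equilibrium follow its play with relative amplitude at most $\theta$. For that seed, the eigenvalues appear rotated into the complex plane by angles of up to $\arcsin\theta$. A random change of basis stops the seed from separating this block from the static one. Its error is then essentially a polynomial in the rotated eigenvalues, and no polynomial of degree much below $\kappa^p$ is small on all of them. ∎

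The proof uses only equilibria whose norm is bounded independently of $d$. Since Eq. (2) is homogeneous, the games can be shrunk until every equilibrium is fully mixed. Theorem 1 thus also applies to rules confined to the simplex.

### A Matching Rule

Regard the seed as $\ell\in\{0,1\}^b$. Let $\xi_t=(-1)^{\langle\ell,\operatorname{bin}(t\bmod L)\rangle}$, where $\operatorname{bin}$ is the binary expansion. Then $\mathbb E\,\xi_t\xi_{t'}$ is $1$ if $t\equiv t'\pmod L$ and $0$ otherwise.

**Definition 4 (Scrambled GDA).** The players keep an anchor $a_t$ and a probe $v_t$, and play
$$z_{2t}=a_t+\xi_tv_t,\qquad z_{2t+1}=a_t-\xi_tv_t.$$
They form $g_t^+=(g_{2t}+g_{2t+1})/2$ and $g_t^-=\xi_t(g_{2t}-g_{2t+1})/2$, and update by
$$v=F\,(g^-+Jg^+),\qquad a=Kv.\tag{3}$$
With $k=\eta(s+\delta)^{-\gamma}$, $\zeta=s/\delta'$, and principal branches, the filters are
$$F=u\,(k+\sqrt k),\qquad J=\frac{1}{\beta(1+\zeta)^{\beta}(1+\zeta/R)},\qquad K=\Big(1+\frac\beta\zeta\Big)J.$$
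The positive parameters $\beta,R,\eta,\delta,\delta'$ are given in Appendix B.

The filters have real Taylor coefficients, and $F$ vanishes at $u=0$. Each player therefore uses only linear combinations of their own past gradients.

**Theorem 2 (The limit is attained).** *For every $M>1$ there is a constant $C_M$ such that, for all $\kappa\ge1$ and $b\ge0$, scrambled GDA has gain $M$ and settling time $C_M\kappa^p$ on $\mathcal G_\kappa$.*

*Proof sketch.* The probe integrates gradients to the fractional order $\gamma$. This caps its resonance peak at $1/\theta=M\sqrt L$ and lets it respond to the smallest eigenvalue within $O_M(\kappa^p)$ rounds. In expectation, the signs $\xi_t$ spread the energy of any fixed oscillation evenly over $L$ frequencies, which reduces the peak to $M$. The filters $J$ and $K$ pass the result to the anchor with an arbitrarily small loss in gain. ∎

### The Number of Random Bits

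Let $\tau^*$ be the infimum of the settling times of $b$-bit rules with gain $M$ on $\mathcal G_\kappa$.

**Corollary 3 (Value of randomness).** *For fixed $M>1$, $\tau^*=\Theta_M(\kappa^p)$ uniformly in $b$ and $\kappa$. In particular:*

1. *For $b=0$, the exponent $p$ tends to infinity as $M\to1$.*
2. *For $b=1$, we have $p<2$ for every $M>1$.*
3. *As $\kappa\to\infty$ with $b=b(\kappa)$, $\tau^*=O(\kappa)$ if and only if $b\ge2\log_2\log\kappa-O(1)$.*

*Proof.* Since $\varphi\ge\arccos(1/M)$, the factor $(\sin\varphi/9)^p$ in Theorem 1 is bounded below in terms of $M$ alone. Items 1 and 2 follow from the formula for $p$. Finally, $p-1=p\cdot\frac2\pi\arcsin\theta=\Theta_M(2^{-b/2})$. Hence $\kappa^{p-1}$ is bounded exactly when $2^{-b/2}\log\kappa$ is bounded. ∎

For example, at gain $M=\sqrt2$, the optimal settling time has order $\kappa^2$ without randomness and $\kappa^{3/2}$ after one coin flip.

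## Conclusion

In eigenvalue invariant games, synchronization constrains every rule based on gradient feedback. We determined the optimal settling time for each gain and each number of shared random bits, up to a factor depending only on the gain. No deterministic rule combines bounded gain with the speed available in static games, while about $2\log_2\log\kappa$ bits are necessary and sufficient.

Three questions remain. Our lower bound uses many actions, and nonlinear rules may do better in small games. Our rule needs a shared seed, and we do not know whether private coins suffice. The corresponding law for time-varying eigenvalues is also open.

## References

- Anagnostides, Panageas, Farina, and Sandholm. 2023. On the convergence of no-regret learning dynamics in time-varying games. *NeurIPS*.
- Azizian, Scieur, Mitliagkas, Lacoste-Julien, and Gidel. 2020. Accelerating smooth games by manipulating spectral shapes. arXiv:2001.00602.
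- Bode. 1945. *Network Analysis and Feedback Amplifier Design*.
- Chewi, de Dios Pont, Li, Lu, and Narayanan. 2024. Query lower bounds for log-concave sampling. *J. ACM*.
- Dereziński, Epperly, and Meyer. 2026. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- Devolder, Glineur, and Nesterov. 2014. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*
- Feng, Fu, Hu, Li, Panageas, Peng, and Wang. 2023. On the last-iterate convergence in time-varying zero-sum games. arXiv:2310.02604.
- Feng, Li, Panageas, and Wang. 2024. Last-iterate convergence separation between extra-gradient and optimism in constrained periodic games. arXiv:2406.10605.
- Fiez, Sim, Skoulakis, Piliouras, and Ratliff. 2021. Online learning in periodic zero-sum games. arXiv:2111.03377.
- Fujimoto, Ariu, and Abe. 2024. Synchronization in learning in periodic zero-sum games triggers divergence from Nash equilibrium. arXiv:2408.10595.
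- Granichin and Polyak. 2003. *Randomized Algorithms of Estimation and Optimization under Almost Arbitrary Noise*.
- Gürbüzbalaban. 2023. Robustly stable accelerated momentum methods with a near-optimal $L_2$ gain and $H_\infty$ performance. Preprint.
- Ibrahim, Azizian, Gidel, and Mitliagkas. 2020. Linear lower bounds and conditioning of differentiable games. arXiv:1906.07300.
- Mohammadi, Razaviyayn, and Jovanović. 2019. Robustness of accelerated first-order algorithms for strongly convex optimization problems. arXiv:1905.11011.
- Spall. 1992. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Autom. Control*.
- Van Scoy and Lessard. 2021. The speed-robustness trade-off for first-order methods with additive gradient noise. arXiv:2109.05059.
- Woodworth and Srebro. 2017. Lower bound for randomized first order convex optimization. arXiv:1709.03594.
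- Zhang, Zhao, Luo, and Zhou. 2022. No-regret learning in time-varying zero-sum games. *ICML*.

# Appendix

## A. Proof of Theorem 1

Any finite sequence $w_0,\dots,w_{T-1}$ becomes one period of a mean-zero sequence when its negative is appended. Thus Eq. (2) holds for every $c$ and every finite sequence $w$.

Taking $T=1$, $w_0=0$, and two opposite unit vectors for $c$ gives $\tau\ge1$. This proves the theorem when $\kappa\sin\varphi\le9$. Otherwise, put
$$\delta=\Big(\frac9{\kappa\sin\varphi}\Big)^p<1,\qquad T=\Big\lceil\frac1{8\delta}\Big\rceil .$$
It suffices to show $\tau\ge T/20$.

### A.1 A spectrum that is hard for polynomials

**Lemma A.1.** *There are finitely many $\lambda_j\in\mathbb C$ with positive real parts, and weights $\mu_j>0$ summing to $1$, with the following properties. Put $\sigma_j=|\lambda_j|^2/\operatorname{Re}\lambda_j$ and $W_j=1-\theta^{-2}|1-\lambda_j/\sigma_j|^2$.*

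1. *$1/\kappa\le\sigma_j\le1$ and $W_j\ge0$.*
2. *The non-real $\lambda_j$ have total weight at most $1/L$.*
3. *$\sum_j\mu_jW_j|Q(\lambda_j^2)|^2\ge1/8$ for every real polynomial $Q$ of degree less than $T$ with $Q(0)=1$.*

*Proof.* On the right half-plane, define
$$h(\zeta)=L\delta+\sqrt{\zeta^2+L^2\delta^2},\qquad q(\zeta)=1+\frac1{h(\zeta)} .$$
Both functions are analytic and extend continuously to the imaginary axis. Since $\operatorname{Re}h\ge L\delta$, $q$ is bounded and $\operatorname{Re}q\ge1$. For real $\nu$, put
$$\varrho=\sqrt{\frac{\delta^2+\nu^2}{1+\nu^2}}\in[\delta,1],\qquad \lambda(\nu)=\frac{\sin\varphi}3\,\varrho\,q(i\nu)^{1-\gamma},\qquad d\mu=\frac{\delta\,d\nu}{\pi(\delta^2+\nu^2)}.$$
We first prove the three properties for this continuous family.

*Property 2.* If $|\nu|\le L\delta$, then $h(i\nu)\in[L\delta,2L\delta]$, so $\lambda$ is real. The other values of $\nu$ have measure at most $2/(\pi L)$.

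*Property 1.* If $|\nu|>L\delta$, then $|h(i\nu)|=|\nu|$ and $\operatorname{Re}h(i\nu)=L\delta$. With $n_0=\sqrt{\delta^2+\nu^2}$, we therefore have, for all $\nu$,
$$\frac{n_0}{\sqrt2}\le|h|\le2Ln_0,\qquad \sqrt{1+|h|^{-2}}\le|q|\le1+|h|^{-1},\qquad \max(1,n_0^{-1})\le\frac1\varrho\le\sqrt{1+n_0^{-2}}.$$
Hence $1/(2L\varrho)\le|q|\le3/\varrho$. Also $1-\gamma=\frac2\pi\arcsin\theta\le L^{-1/2}$, so $(2L)^{1-\gamma}\le(2L)^{1/\sqrt L}<3$. It follows that
$$1/\kappa=\delta^\gamma\sin\varphi/9\le|\lambda|\le\sin\varphi .$$

Let $\chi=|\arg h(i\nu)|$, so that $\cos\chi=\min(1,L\delta/|\nu|)$. Then $|\arg\lambda|\le(1-\gamma)\chi\le\pi/2-\varphi$. Thus $\sigma=|\lambda|/\cos\arg\lambda$ lies in $[1/\kappa,1]$.

The ratio $\sin((1-\gamma)\chi)/\sin\chi$ increases on $(0,\pi/2]$, because $x\cot x$ decreases. It equals $\theta$ at $\pi/2$. Therefore $|1-\lambda/\sigma|=|\sin\arg\lambda|\le\theta\sin\chi$, which gives $W\ge\cos^2\chi$.

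*Property 3.* The last bound yields
$$\int\log W\,d\mu\ge-4\int_{L\delta}^\infty\log\frac{\nu}{L\delta}\,\frac{\delta\,d\nu}{\pi\nu^2}=-\frac4{\pi L}>-\log4 .$$
Let $n=\deg Q<1/(8\delta)$, and consider
$$\Phi(\zeta)=\Big(\frac{1-\zeta}{1+\zeta}\Big)^n\,Q\Big(\frac{\sin^2\varphi}9\,\frac{\delta^2-\zeta^2}{1-\zeta^2}\,q(\zeta)^{2-2\gamma}\Big).$$
The pole at $\zeta=1$ cancels, so $\Phi$ is bounded and analytic on the right half-plane. Moreover,
$$|\Phi(i\nu)|=|Q(\lambda(\nu)^2)|,\qquad \Phi(\delta)^2=\Big(\frac{1-\delta}{1+\delta}\Big)^{2n}\ge1-4n\delta\ge\frac12.$$
The measure $\mu$ is harmonic measure at $\delta$, and $\log|\Phi|$ is subharmonic. By Jensen's inequality,
$$\int W|Q(\lambda^2)|^2d\mu\ge\exp\int\big(\log W+2\log|\Phi(i\nu)|\big)d\mu\ge\frac{\Phi(\delta)^2}4\ge\frac18 .$$

*Discretization.* The mean of a bounded random vector in finite dimension is a convex combination of finitely many of its values. Apply this to the vector consisting of $\mathbf 1[\lambda\notin\mathbb R]$ and $W\operatorname{Re}(\lambda^{2n}\bar\lambda^{2n'})$ for $0\le n,n'<T$. All three properties are preserved. ∎

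### A.2 Random rotations

Fix a $d\times d$ diagonal matrix $\Sigma$ and a path $(\tilde x_t^*,\tilde y_t^*)_{t<T}$. For orthogonal matrices $O_{\mathsf X},O_{\mathsf Y}$, consider the game with
$$B=O_{\mathsf X}\Sigma O_{\mathsf Y}^{\mathrm T},\qquad z_t^*=(O_{\mathsf X}\tilde x_t^*,\,O_{\mathsf Y}\tilde y_t^*).$$
A tilde denotes a vector rotated back by $O_{\mathsf X}^{\mathrm T}$ or $O_{\mathsf Y}^{\mathrm T}$. Thus
$$\tilde g_t^{\mathsf X}=\Sigma(\tilde y_t-\tilde y_t^*),\qquad \tilde g_t^{\mathsf Y}=-\Sigma(\tilde x_t-\tilde x_t^*).$$
Let $S_t^{\mathsf X}=\operatorname{span}\{\tilde x_{t'},\tilde g_{t'}^{\mathsf X}:t'<t\}$, and let $\tilde x_t^\perp$ be the component of $\tilde x_t$ orthogonal to it. Define $S_t^{\mathsf Y}$ and $\tilde y_t^\perp$ likewise.

**Lemma A.2.** *Fix a seed, $t<T$, and a subspace $H\subset\mathbb R^d$ with orthogonal projection $\Pi_H$. Let $d>2T$, and let $O_{\mathsf X},O_{\mathsf Y}$ be independent and Haar distributed. Then, for $\varepsilon>0$,*
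$$\Pr\big[\|\Pi_H\tilde x_t^\perp\|>\varepsilon\|\tilde x_t^\perp\|\big]\le\frac{\dim H}{\varepsilon^2(d-2T)}.$$
*The same bound holds for $\tilde y_t^\perp$.*

*Proof.* Reveal the run in the order $\tilde x_0,\tilde y_0,g_0^{\mathsf X},g_0^{\mathsf Y},\tilde x_1,\dots$. Each step applies one of the two matrices, or its transpose, to a vector that is already known. By induction, the matrices remain conditionally independent, and each is uniform among the orthogonal matrices that agree with the revealed values.

The play $x_t$ is determined by the values revealed before round $t$. Given these values, a nonzero $\tilde x_t^\perp$ therefore has a uniform direction in $(S_t^{\mathsf X})^\perp$, a space of dimension at least $d-2T$. Markov's inequality finishes the proof. ∎

### A.3 One game against all seeds

**The space.** Number the seeds $1,\dots,L$ and identify $\mathbb C$ with $\mathbb R^2$. Let $H_0$ have one complex coordinate for each real $\lambda_j$. Let each of $H_1,\dots,H_L$ have one complex coordinate for each non-real $\lambda_j$. With additional orthonormal vectors $f_0,\dots,f_{T-1}$, form the orthogonal sum
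$$H=H_0\oplus H_1\oplus\dots\oplus H_L\oplus\operatorname{span}\{f_0,\dots,f_{T-1}\}\subset\mathbb R^d.$$

On every coordinate belonging to $\lambda_j$, let $\Lambda$ multiply by $\lambda_j$, let $\Sigma$ multiply by $\sigma_j$, and let the vector $e$ have entry $\sqrt{\mu_j}$. On the rest of $\mathbb R^d$, let $\Lambda=\Sigma=I$ and $e=0$. Set $\tilde c=(e,0)$. By Lemma A.1, $\|c\|^2\le2$ and the singular values of $B$ lie in $[1/\kappa,1]$.

Let $\Pi_\ell$ be the projection onto $H_0\oplus H_\ell$, and put $E=I-\Sigma^{-1}\Lambda$. Then $\|E\|\le\theta$. Since $E$ vanishes on $H_0$, the range of $E\Pi_\ell$ lies in $H_\ell$. These operators act on pairs $(x,y)$ componentwise.

**The rotations.** Let $\varepsilon>0$ be small. Constants in $O(\cdot)$ may depend on $\kappa,M,L,\tau$, but not on $\varepsilon$ or $d$. Fix a finite $\varepsilon$-net $\mathcal N$ of the ball of radius $\sqrt{2\tau+1}$ in $H\times H$.

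Neither $\dim H$ nor $|\mathcal N|$ depends on $d$. For large $d$, Lemma A.2 and a union bound give rotations for which
$$\|\Pi_H\tilde x_t^\perp\|\le\varepsilon\|\tilde x_t^\perp\|,\qquad\|\Pi_H\tilde y_t^\perp\|\le\varepsilon\|\tilde y_t^\perp\|\tag{4}$$
holds for all seeds, all $t<T$, and all paths $\tilde z_t^*=\tilde c+\tilde w_t$ with $\tilde w\in\mathcal N^T$. Fix these rotations.

**The path.** Suppose that $\tilde w_0,\dots,\tilde w_{t-1}$ have been chosen. They determine the play $\tilde z_t^\ell$ of each seed. Put $\Delta_t^\ell=\tilde z_t^\ell-\tilde c$, and choose $\tilde w_t\in\mathcal N$ within $\varepsilon$ of
$$\sum_{\ell=1}^LE\Pi_\ell\Delta_t^\ell+\frac{(f_t,f_t)}{10M}.\tag{5}$$
We check below that this vector lies in the ball. The resulting path does not depend on the seed actually drawn. The last term keeps successive gradients far from linearly dependent, so that the rule cannot magnify errors of size $\varepsilon$.

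Define the excess in round $t$ as
$$X_t=\frac1L\sum_\ell\|\Delta_t^\ell\|^2-M^2\|\tilde w_t\|^2.$$
For a seed $\ell$, define the subspaces
$$\mathcal X_t=\big\{v\in\mathbb R^d:\ \Pi_\ell v\in\operatorname{span}_{\mathbb R}\{\Lambda^{2n}\Pi_\ell e:1\le n\le t\},\ \ v\perp f_t,\dots,f_{T-1}\big\},$$
$$\mathcal Y_t=\big\{v\in\mathbb R^d:\ \Pi_\ell v\in\operatorname{span}_{\mathbb R}\{\Lambda^{2n-1}\Pi_\ell e:1\le n\le t\},\ \ v\perp f_t,\dots,f_{T-1}\big\}.$$
Both contain $H^\perp$. For small $\varepsilon$, we prove the following by induction on $t\le T$.

- (a) $X_{t'}\ge1/10$ for all $t'<t$.
- (b) For each seed, every $v\in S_t^{\mathsf X}$ is within $O(\varepsilon)\|v\|$ of $\mathcal X_t$, and every $v\in S_t^{\mathsf Y}$ is within $O(\varepsilon)\|v\|$ of $\mathcal Y_t$.

Both statements are trivial for $t=0$. Assume them for some $t<T$.

*Step 1: the plays are bounded.* Apply Eq. (2), with horizon $t+1$, to the path continued by $w_t=0$. By (a), $\frac1L\sum_\ell\|\Delta_t^\ell\|^2\le2\tau$. The terms of Eq. (5) are orthogonal, so its squared norm is at most $2\tau L\theta^2+1\le2\tau+1$. Thus $\tilde w_t$ exists, and all plays and gradients in round $t$ are $O(1)$.

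*Step 2: the plays are nearly polynomial.* The vector $\tilde x_t^\perp$ is orthogonal to $S_t^{\mathsf X}$. By Eq. (4), it is within $\varepsilon\|\tilde x_t^\perp\|$ of $H^\perp$. Hence (b) extends to $S_t^{\mathsf X}+\mathbb R\tilde x_t$, and likewise to $S_t^{\mathsf Y}+\mathbb R\tilde y_t$. In particular,
$$\Pi_\ell(\tilde x_t^\ell-e)=-Q_\ell(\Lambda^2)\Pi_\ell e+O(\varepsilon)$$
for a real polynomial $Q_\ell$ of degree at most $t$ with $Q_\ell(0)=1$.

*Step 3: the excess is positive.* Using orthogonality in Eq. (5) and $M^2=\theta^{-2}/L$, we get
$$X_t\ge\frac1L\sum_\ell\Big(\|\Pi_\ell\Delta_t^\ell\|^2-\theta^{-2}\|E\Pi_\ell\Delta_t^\ell\|^2\Big)-\frac1{50}-O(\varepsilon).$$
Each bracket is a diagonal quadratic form with coefficients $W_j\ge0$. Drop its $y$-part and apply Step 2. The bracket is then at least $\sum_j\mu_jW_j|Q_\ell(\lambda_j^2)|^2-O(\varepsilon)$. Lemma A.1 gives $X_t\ge\frac18-\frac1{50}-O(\varepsilon)\ge\frac1{10}$, which proves (a) for $t+1$.

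*Step 4: the new gradients.* By Eq. (5), the gradients of seed $\ell$ satisfy
$$\Pi_\ell\tilde g_t^{\mathsf X}=\Lambda\Pi_\ell\tilde y_t+O(\varepsilon),\qquad \Pi_\ell\tilde g_t^{\mathsf Y}=-\Lambda\Pi_\ell(\tilde x_t-e)+O(\varepsilon).$$
By Step 2, their components along $f_{t'}$ are $O(\varepsilon)$ for $t'>t$. Their components along $f_t$ have absolute value $1/(10M)+O(\varepsilon)$. Hence they are within $O(\varepsilon)$ of $\mathcal X_{t+1}$ and $\mathcal Y_{t+1}$, respectively.

Write any $v\in S_{t+1}^{\mathsf X}$ as $v=v'+\alpha\tilde g_t^{\mathsf X}$ with $v'\in S_t^{\mathsf X}+\mathbb R\tilde x_t$. Then
$$\|v\|\ge|\langle v,f_t\rangle|\ge|\alpha|\Big(\frac1{10M}-O(\varepsilon)\Big)-O(\varepsilon)\|v'\|,\qquad\|v'\|\le\|v\|+O(|\alpha|).$$
For small $\varepsilon$, these inequalities give $|\alpha|+\|v'\|=O(\|v\|)$. Therefore $v$ is within $O(\varepsilon)\|v\|$ of $\mathcal X_{t+1}$. The argument for $\mathsf Y$ is the same, so (b) holds for $t+1$.

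The induction has only $T$ steps, so one sufficiently small $\varepsilon$ serves for all of them. Finally, Eq. (2) gives $2\tau\ge\sum_{t<T}X_t\ge T/10$. ∎

## B. Proof of Theorem 2

Choose $\beta\in(0,1/9)$, depending only on $M$, such that
$$(1-9\beta)^2-\frac{1+\beta}{M^2}\ge\beta.\tag{6}$$
In this section, set
$$R=\beta^{-1-2/\beta},\quad \epsilon=\frac{\sqrt\beta\,\arccos(1/M)}{12},\quad \eta=\Big(\frac\epsilon8\Big)^4,\quad \delta=\Big(\frac{\beta\eta}{4\kappa}\Big)^p,\quad \delta'=\frac{\epsilon\beta\delta}{42R}.$$
Note that $\epsilon^2\le\beta$, $\epsilon\le\gamma/3$, and $\epsilon\le\varphi\sqrt\beta/12$.

### B.1 Reduction to one eigenvalue

Fix a horizon $T$ and replace $w_t$ by $0$ for $t\ge T$. This does not change the first $T$ plays. Put $w_t^\pm=(w_{2t}\pm w_{2t+1})/2$ and $n_t=\xi_tw_t^-$. Then
$$g_t^+=A(a_t-c-w_t^+),\qquad g_t^-=A(v_t-n_t),$$
$$\sum_t\|z_t-c\|^2=2\sum_t\big(\|a_t-c\|^2+\|v_t\|^2\big),\qquad\sum_t\|w_t\|^2=2\sum_t\big(\|w_t^+\|^2+\|w_t^-\|^2\big).\tag{7}$$

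The matrix $A$ is unitarily diagonalizable and the filters are scalar. It thus suffices to treat one eigenvalue $i\sigma$, with $1/\kappa\le|\sigma|\le1$, and complex scalar sequences. Eq. (3) becomes
$$Gv=n+Jw^++\frac{Jc}s,\qquad\text{where}\quad G=P+JK,\quad P=1+\frac i{\sigma F}.\tag{8}$$

For $|u|\le1$, put $r=|s|$, and note that $\operatorname{Re}s\ge0$. Define
$$r_\sigma=\frac{\epsilon^2|\sigma|}4\le\beta,\qquad m(u)=\frac{\min(1,r_\sigma^2/r^2)}{1/L+r_\sigma}.$$
We write $\oint$ for the mean over the unit circle. Since $|1-e^{i\omega}|\ge2|\omega|/\pi$ for $|\omega|\le\pi$,
$$\oint\min(1,\rho^2/r^2)\le\rho\qquad\text{for all }\rho>0.\tag{9}$$

### B.2 The effect of scrambling

**Lemma B.1.** $\mathbb E\oint m|n|^2\le\oint|w^-|^2$.

*Proof.* The correlations of $\xi$ give $\mathbb E|n(u)|^2=\frac1L\sum_{\upsilon^L=1}|w^-(\upsilon u)|^2$ for $|u|=1$. It therefore suffices to show that $m$ has average at most $1$ over any $L$ equally spaced points of the circle.

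Each superlevel set of $m$ is an arc. An arc of normalized length $l$ contains at most $1+Ll$ of the points. Integrating over levels bounds the average by $\frac1L\max m+\oint m$. By Eq. (9), this is at most $1$. ∎

### B.3 The probe filter

**Lemma B.2.** *Let $0<|u|\le1$. If $r\le\delta$, then $|P-1|\le\beta$ and $1/m\le1+\beta$. If $r\ge\delta$, then, with $j=\epsilon\delta/(21r)$,*
$$|P|^2-\frac1{mM^2}\ge4j^2(1+|P|^2).\tag{10}$$

*Proof.* Since $|s+\delta|\ge r$ and $r\le2$, we have $|F|\le4\sqrt\eta/r$. Equivalently,
$$|\sigma F|\le\frac{r_\sigma}{4r}.\tag{11}$$
Also $\operatorname{Re}k^{-1/2}\ge0$, so $|F|\ge|k|/2$ whenever $r\le1/2$.

If $r\le\delta$, then $|F|\ge\eta\delta^{-\gamma}/4=\kappa/\beta$, and so $|P-1|\le\beta$. Eq. (11) forces $r<r_\sigma$, whence $1/m=1/L+r_\sigma\le1+\beta$.

Now let $r\ge\delta$. We distinguish three cases.

*Case 1: $|\sigma F|\le1/4$.* Together with Eq. (11), this gives $|P|\ge3\max(1,r/r_\sigma)$. Hence $1/m\le\frac29|P|^2$, and the left side of Eq. (10) is at least $(1+|P|^2)/2$.

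In the other two cases, $r<r_\sigma$, $1/m=1/L+r_\sigma$, and $|P|\le5$. It is then enough to bound the left side of Eq. (10) below by $\epsilon^2\delta^2/(4r^2)$.

*Case 2: $|\sigma F|\ge1/\beta$.* Here $|P|\ge1-\beta$. By Eq. (6), the left side is at least $\beta$.

*Case 3: $1/4<|\sigma F|<1/\beta$.* Here $|k|\le2/(\beta|\sigma|)$, so
$$y:=\frac1{1+\sqrt{|k|}}\ge\frac{\sqrt{\beta|\sigma|}}2.$$
Since $\operatorname{Re}(s+\delta)\ge\delta$ and $|s+\delta|\le2r$, the angle $\vartheta=|\arg k|$ is at most $\varphi-\gamma\delta/(2r)$.

Write $F=uk(1+k^{-1/2})$. The argument of the last factor has sign opposite to that of $\arg k$. Its absolute value is at most $\vartheta/2$ and at least $y\sin(\vartheta/2)\ge y\vartheta/3$. Also $|\arg u|\le2r_\sigma\le\epsilon\sqrt{|\sigma|}$. Therefore $\psi=|\arg F|$ satisfies
$$\psi\le\Big(\varphi-\frac{\gamma\delta}{2r}\Big)\Big(1-\frac y3\Big)+\epsilon\sqrt{|\sigma|}\le\varphi-\epsilon\Big(\frac\delta r+\sqrt{|\sigma|}\Big).$$
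Now $|P|=|F+i/\sigma|/|F|\ge\cos\psi$, and so
$$|P|^2-\theta^2\ge\sin(\varphi-\psi)\sin(\varphi+\psi)\ge\sin^2(\varphi-\psi)\ge\frac{\epsilon^2\delta^2}{4r^2}+r_\sigma .$$
Since $1/(mM^2)\le\theta^2+r_\sigma$, the claim follows. ∎

### B.4 The anchor filters

Put $N^2=(1+|J|^2)(1+|K|^2)$. The next lemma says that the pair $(J,K)$ has a nearly maximal stability margin in the sense of robust control.

**Lemma B.3.** *If $\operatorname{Re}\zeta\ge0$ and $\zeta\ne0$, then $|1+JK|\ge(1-8\beta)N$.*

*Proof.* By the identity $|1+JK|^2+|K-\bar J|^2=N^2$, it suffices to show $|K-\bar J|\le8\beta N$.

- If $|\zeta|\le1$, then $|K|\ge|J|\ge1/(4\beta)$, so $|K|+|J|\le8\beta|J||K|$.
- If $1\le|\zeta|\le\beta R$, then $|K-J|\le\beta|J|$ and $|\arg J|\le3\beta$, so $|K-\bar J|\le7\beta|J|$.
- If $|\zeta|\ge\beta R$, then $|J|\le\beta$ and $|K|\le2\beta$. ∎

**Lemma B.4.** *For $|u|\le1$ and $u\ne0,1$, the quantity*
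$$D=|G|^2-\frac{(1+|K|^2)(1/m+|J|^2)}{M^2}$$
*is positive, and $|J-\bar KP|^2\le5D/\beta$.*

*Proof.* If $r\le\delta$, Lemmas B.2 and B.3 give $|G|\ge(1-9\beta)N$. Eq. (6) then gives $D\ge\beta N^2$, while $|J-\bar KP|^2\le(|J|+2|K|)^2\le5N^2$.

If $r\ge\delta$, then $|\zeta|\ge1$ and $|J|,|K|\le2R/(\beta|\zeta|)=j\le1$. Eq. (10) implies $1/(mM^2)\le|P|^2$. Consequently,
$$D\ge|P|^2-\frac1{mM^2}-j^2\big(2|P|+|P|^2+2\big)\ge j^2(1+|P|^2)\ge\frac{|J-\bar KP|^2}2 .\qquad∎$$

### B.5 Completion of the proof

The function $G$ is meromorphic near the closed unit disc. It has simple poles at $u=0$, from $P$, and at $u=1$, from $K$. By Lemma B.4, it has no zero in the closed disc. Hence
$$v=\frac{n+Jw^+}G+\frac{Jc}{sG},\qquad a-\frac cs=\frac{K(n+Jw^+)}G-\frac{Pc}{sG}$$
are analytic on the closed disc, and Parseval's identity applies to them.

On the unit circle, put $v^\circ=\bar Kc/\big(s(1+|K|^2)\big)$. Completing the square and using Eq. (8) give
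$$|v|^2+\Big|a-\frac cs\Big|^2=(1+|K|^2)|v-v^\circ|^2+\frac{|c|^2}{r^2(1+|K|^2)},$$
$$G(v-v^\circ)=n+Jw^++\frac{(J-\bar KP)\,c}{s(1+|K|^2)}.$$
Apply the Cauchy–Schwarz inequality to the three terms on the right, with weights
$$\frac1{mM^2},\qquad\frac{|J|^2}{M^2},\qquad\frac D{1+|K|^2}.$$
These weights sum to $|G|^2/(1+|K|^2)$. With Lemma B.4, we obtain
$$|v|^2+\Big|a-\frac cs\Big|^2\le M^2\big(m|n|^2+|w^+|^2\big)+\frac6\beta\cdot\frac{|c|^2}{r^2(1+|K|^2)}.\tag{12}$$

For $r\le\delta'$, we have $|K|\ge\beta|J|/|\zeta|\ge\delta'/(4r)$. Thus $r^2(1+|K|^2)\ge\max(r,\delta')^2/16$ on the whole circle, and Eq. (9) gives
$$\oint\frac1{r^2(1+|K|^2)}\le\frac{16}{\delta'}.$$

Average Eq. (12) over the circle and over the seed, and apply Lemma B.1. Summing over the eigenvalues and using Eq. (7) yields
$$\mathbb E\sum_{t<T}\|z_t-c\|^2\le M^2\sum_{t<T}\|w_t\|^2+\frac{192}{\beta\delta'}\|c\|^2 .$$
The parameters $\beta,R,\epsilon,\eta$ depend only on $M$, and $p\le\pi/(2\arccos(1/M))$. Therefore $192/(\beta\delta')\le C_M\kappa^p$, with $C_M$ independent of $b$ and $\kappa$. ∎
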